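# Query Learning of Event-Recording Automata with Large Constants Is Intractable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove unconditional lower bounds for learning deterministic event-recording automata from a minimally adequate teacher. With one event, the cost of learning is known to be logarithmic in the largest constant $\sigma$. We show that with three events every learner needs $\sigma^{\Omega(1)}$ queries or a hypothesis of size $\sigma^{\Omega(1)}$, although the target and the counterexamples have size polylogarithmic in $\sigma$. Region-based learning is therefore optimal up to a polynomial. With two events the bound is $\sigma^{\Omega(1/\log\log\sigma)}$. With unboundedly many events there is no polynomial-time learner, even if all constants are 0 or 1 and hypotheses may be deterministic timed automata with any number of clocks.**

## 1. Introduction

Angluin [1] showed that regular languages can be learned in polynomial time from a *minimally adequate teacher (MAT)*. Such a teacher answers a *membership query (MQ)* by telling whether a word belongs to the target language. It answers an *equivalence query (EQ)* by accepting a hypothesis or returning a counterexample of its own choice.

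Much work has gone into extending this result to timed words, in particular to *deterministic event-recording automata (DERAs)* [2]. These are timed automata [3] with one clock per event. Grinchtein et al. [4] reduce their learning to that of a finite automaton which tracks clock regions. For a fixed number of events, this approach takes time polynomial in the size $K$ of the target, the size $m$ of the counterexamples, and the largest constant $\sigma$. That is exponential in the number of digits of $\sigma$, and the bound is also exponential in the number of events. Later MAT learners for DERAs [5] and for *deterministic timed automata (DTAs)* [6], [7] have exponential bounds as well. Lin et al. [8] avoid them by using a stronger teacher.

The case of one event is well understood. Mens and Maler [9] gave an efficient learner for a teacher who always returns the least counterexample. Chubachi, Diptarama, Yoshinaka and Shinohara [10] removed this assumption by binary search, with a number of queries logarithmic in $\sigma$. They expected that their technique could be generalized to learn DERAs efficiently.

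This paper shows that no technique can do so. Every learner needs time $\sigma^{\Omega(1)}$ for three events and $\sigma^{\Omega(1/\log\log\sigma)}$ for two, even when $K$ and $m$ are polylogarithmic in $\sigma$ (Theorem 1). With unboundedly many events it needs time $2^{K^{\Omega(1)}}$ already for $\sigma=1$ (Theorem 2). The bounds count only queries and hypothesis size, and they use no complexity assumption. They also show that DTAs, and DTAs with two clocks, are not polynomial-time MAT learnable with hypotheses from the same class. In contrast, the teacher of Mens and Maler makes polynomially many queries sufficient (Proposition 1).

The closest earlier negative results that we know are of a different kind. The normal forms used in [4] can be exponentially larger than the target, but a learner need not use them. Verwer et al. [11] showed that two-clock DTAs may differ only on exponentially long words, but a MAT learner is allowed time polynomial in the length of its counterexamples.

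We construct a *decoy* language that no small automaton accepts, but that agrees with almost all of our targets on each word. The teacher answers according to the decoy, as in the certificate method of Hellerstein et al. [12] and Hegedüs [13]. A word of the decoy contains a hidden address, then a table, and finally the address in the clear. A random target finds the address early by fingerprinting [14] and looks it up in the table. A small deterministic automaton learns it too late on some word. To keep the address hidden we multiply additively shared values share by share, an idea from secure computation (see [15]). Packing several counters into one clock difference and testing them from the top is an idea of Fearnley and Jurdziński [16].

## 2. Preliminaries

We write $[a,b]$ for the set of integers from $a$ to $b$. Logarithms are binary. A *layered automaton* is a complete deterministic automaton that reads bit strings of one fixed length and has a separate state set for each position. Its *width* is the size of the largest of these sets.

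### 2.1. Automata on Timed Words

A *timed word* over a finite set of *events* is a sequence $(a_1,t_1)\cdots(a_r,t_r)$ of events with rational times $0\le t_1\le\dots\le t_r$.

**Definition 1.** A *DTA* has finitely many states and clocks, an initial state, accepting states, and edges. An edge carries an event, a set of clocks to reset, and a *guard*. A guard is a conjunction of atoms $x\bowtie c$, where $x$ is a clock, $c\in\mathbb N$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Distinct edges with the same source and event have disjoint guards. A *DERA* is a DTA with one clock $x_a$ per event $a$, in which every $a$-edge resets exactly $x_a$.

The value of a clock is the time since its last reset, or since time 0 if it has never been reset. On each event the automaton takes the edge whose guard holds and then performs its resets. If no edge applies, the run is *blocked* and the word is rejected. The *size* of a DTA is its total number of states, clocks, edges and atoms.

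### 2.2. MAT Learning

A learner asks MQs on timed words and EQs on explicitly written DTAs. It succeeds when an EQ is answered *yes*. It may be randomized and computationally unbounded, and it may know the family from which the target is drawn. As usual, a time bound must hold at every moment, with $m$ the bit length of the longest counterexample received so far.

**Definition 2.** A finite family of targets is *$(T,m)$-hard* for a class $\mathcal H$ of hypotheses if there is a teacher with the following property. For every learner there is a target in the family such that, with probability at least $1/2$, every EQ receives a counterexample of at most $m$ bits for as long as the learner has asked at most $T$ queries and has used only hypotheses from $\mathcal H$.

**Definition 3.** Let $(L_s)$ be a finite family of timed languages. A language $L_\infty$ is a *$t$-decoy* for it if, for every timed word $w$, the languages $L_s$ and $L_\infty$ disagree on $w$ for at most a $2^{-t-1}$ fraction of the indices $s$.

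## 3. Learning Timed Languages on Several Events

Fix integers $t\ge16$ and $\lambda>t$. The value of $\lambda$ will be chosen later, and all implicit constants are absolute. Put
$$S=2^\lambda,\qquad p=\lambda+1,\qquad n=7\lambda+14,\qquad N=2^n,\qquad R=t+1,$$
and fix a prime $P$ with $2pN<P<4pN$.

### 3.1. Hidden Addresses

A *block* is a bit string that encodes a *key* $\alpha$ of $\lceil\log P\rceil$ bits and two vectors $z,u\in[0,N-1]^2$. It has one *row* for each bit of $\alpha$. The row lists that bit, the $2n$ bits of $z$, and the $2n$ products of that bit with the bits of $z$. The bits of $u$ follow the last row. The *value* of the block is $\beta=\alpha z-Pu\in\mathbb Z^2$. Since the products are listed, $\beta$ is a linear function of the bits of the block.

A *round* consists of four blocks, with keys $\alpha_1,\dots,\alpha_4$ and values $\beta_1,\dots,\beta_4$. The two blocks of its first half use the same vector $z$, and the two blocks of its second half use the same vector $z'$. The *difference* of the round is $z-z'$.

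**Definition 4.** Let $d$ be a concatenation of $R$ rounds with differences $\Delta_1,\dots,\Delta_R$. We call $d$ *legal* if there are $j\in[0,p-1]$ and $\delta\in[1,N-1]$ such that, with $\Delta_{R+1}=(\delta,j\delta)$, every round $i$ satisfies
$$\alpha_1-\alpha_2=\alpha_3-\alpha_4,\qquad \beta_1-\beta_2-\beta_3+\beta_4=\Delta_{i+1}.\tag{1}$$
The number $j$ is then unique. It is the *address* $\mathrm{addr}(d)$. The *trailer* of $d$ is the fixed-length string that lists $j$ and then the bits of $\delta$ and $j\delta$, interleaved from the least significant end.

A small randomized automaton finds the address with very high probability.

**Lemma 1.** There is a finite family of layered automata of width $\lambda^{O(1)}$, whose final states determine numbers $\mathrm{addr}_s(d)\in[0,p-1]$, such that for every legal $d$ and uniformly random index $s$,
$$\Pr[\mathrm{addr}_s(d)\ne\mathrm{addr}(d)]\le2^{-t-1}.$$

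*Proof.* Let $d$ be legal with address $j$. We claim that each $\Delta_i$ has the form $(\delta_i,j\delta_i)$ with $0<|\delta_i|<N$. This holds for $i=R+1$. Suppose that it holds for $i+1$. By (1),
$$\Delta_{i+1}\equiv(\alpha_1-\alpha_2)\Delta_i\pmod P.$$
Hence $\alpha_1-\alpha_2$ is invertible modulo $P$, the first coordinate $\delta_i$ of $\Delta_i$ is nonzero, and the second coordinate is congruent to $j\delta_i$. It differs from $j\delta_i$ by less than $pN<P$, so they are equal.

Let $s=(s_1,\dots,s_R)$, where each $s_i$ ranges over the first $2n$ primes greater than $p$. In round $i$ the automaton computes $\Delta_i$ modulo $s_i$, using the first row of each half. The first time that the first coordinate is nonzero, it stores the ratio of the second coordinate to the first modulo $s_i$. It outputs the stored number if there is one in $[0,p-1]$, and 0 otherwise.

On $d$, any stored ratio equals $j$. Since $\delta_i$ has fewer than $n$ prime divisors, the probability that nothing is stored is at most $2^{-R}$. □

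In contrast, a deterministic automaton can be kept completely ignorant of the address, even if its width is exponential.

**Lemma 2.** Every layered automaton of width at most $S$ that reads $R$ rounds has a state which, for each $j\in[0,p-1]$, is reached by a legal string with address $j$.

*Proof.* For $\alpha\in[0,P-1]$, let $\mathrm{blk}(z,\alpha)$ be the block with $u=\lfloor\alpha z/P\rfloor$, taken coordinatewise. Its value $\beta$ lies in $[0,P-1]^2$.

Fix a vector $z$ and a state $q$ at the beginning of a half round. Classify the keys $\alpha\in[0,P-1]$ by:

- the state reached from $q$ on $\mathrm{blk}(z,\alpha)$;
- the state reached from $q$ on $\mathrm{blk}(z,\alpha)\,\mathrm{blk}(z,\alpha)$;
- the quarters of the range from 0 to $P$ that contain $\alpha$ and the two coordinates of $\beta$.

Let $\mathrm{Key}(q,z)$ be a largest class and let $\mathrm{next}(q,z)$ be its second state. Then $|\mathrm{Key}(q,z)|\ge P/(64S^2)$. For any $\alpha,\alpha'$ in this class, the string $\mathrm{blk}(z,\alpha)\,\mathrm{blk}(z,\alpha')$ leads from $q$ to $\mathrm{next}(q,z)$. The two keys differ by less than $P/4$, and so do the two values in each coordinate.

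We now define states $q_0,\dots,q_R$, starting from the initial state $q_0$. Classify the vectors $z$ by the two states $r=\mathrm{next}(q_{i-1},z)$ and $\mathrm{next}(r,z)$. Let $X_i$ be a largest class, and let $r_i,q_i$ be its two states. Then $|X_i|\ge N^2/S^2$. A round made of blocks $\mathrm{blk}(\cdot,\cdot)$ leads from $q_{i-1}$ to $q_i$ whenever
$$z,z'\in X_i,\qquad \alpha_1,\alpha_2\in\mathrm{Key}(q_{i-1},z),\qquad \alpha_3,\alpha_4\in\mathrm{Key}(r_i,z').\tag{2}$$

Fix $j$. We construct a legal string with address $j$ whose rounds all satisfy (2), so that it reaches $q_R$.

At most $pN$ lines of slope $j$ cover $[0,N-1]^2$. Choose one containing the most points of $X_i$, and let $Y_i$ be the set of first coordinates of those points. Put $Y_{R+1}=[0,N-1]$. In all cases,
$$|Y_i|\ge N/(pS^2)>P/(4p^2S^2).$$

For the first round take any two distinct points $z,z'$ of $X_1$ on its chosen line. Suppose that $z,z'\in X_i$ have been chosen for round $i$, with $z-z'=(\delta_i,j\delta_i)$ and $\delta_i\ne0$. The number of triples
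$$(\alpha,\alpha',\zeta)\in\mathrm{Key}(q_{i-1},z)\times\mathrm{Key}(r_i,z')\times Y_{i+1}$$
exceeds $P^3/(2^{14}p^2S^6)$. This is more than $P^2$, because $P>2^{15}pS^7$ and $S\ge p$. Thus two distinct triples $(\alpha_1,\alpha_3,\zeta)$ and $(\alpha_2,\alpha_4,\zeta')$ have the same image under the map
$$(\alpha,\alpha',\zeta)\mapsto(\alpha-\alpha',\ \zeta-\delta_i\alpha)\bmod P.$$
That is,
$$\alpha_1-\alpha_2\equiv\alpha_3-\alpha_4,\qquad \zeta-\zeta'\equiv(\alpha_1-\alpha_2)\delta_i\pmod P.$$
If $\alpha_1=\alpha_2$, the triples coincide. Hence $\alpha_1\ne\alpha_2$, and so $\zeta\ne\zeta'$. Exchanging the triples if necessary, assume $\delta_{i+1}:=\zeta-\zeta'>0$.

Use these four keys in round $i$. Both key differences have absolute value below $P/4$, so they are equal as integers. Consequently
$$\beta_1-\beta_2-\beta_3+\beta_4\equiv(\alpha_1-\alpha_2)(z-z')\equiv(\delta_{i+1},j\delta_{i+1})\pmod P.$$
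The coordinates of the first and last vectors have absolute value below $P/2$, so these vectors are equal too.

If $i<R$, use in the next round the points of $X_{i+1}$ on its chosen line with first coordinates $\zeta$ and $\zeta'$. If $i=R$, take $\delta=\delta_{R+1}$. In either case (1) holds for round $i$. □

We will need to test whether a string $d\tau$ consists of a legal string and its trailer. A layered automaton of width $\lambda^{O(1)}$ can check the products in each row and the form of the trailer. We call these the *local checks*. What remains is a system of homogeneous linear equations in the bits:

- A *row equation* says that two consecutive rows of a half round list the same vector, read as a $2n$-bit number.
- The $i$th *round equation* combines the three scalar equations of (1) into one, as digits in a sufficiently large base. It involves only round $i$ and round $i+1$, or round $R$ and the trailer.

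All coefficients are integers of $O(\lambda)$ bits.

### 3.2. Targets with Two and Three Events

Consider strings $y=d\,f\,\tau$, where the *table* $f=f_0\cdots f_{p-1}$ has $p$ bits and occurs in no equation. Their common length is $\ell=\lambda^{O(1)}$. Our targets check the equations with their clocks. To keep the constants small, different equations must reuse the same digits of a clock value.

The *cut* $i\in[0,\ell]$ separates the first $i$ bits of $y$ from the rest. An equation is *open* at a cut if it involves bits on both sides. Each equation is open on a nonempty interval of cuts. At any cut, at most two row equations and two round equations are open.

**Definition 5.** A *layout* with $\kappa$ counters and $Z$ levels assigns to each equation a *slot* $(k,l)\in[1,\kappa]\times[0,Z-1]$. Let $\mathrm{top}_k(i)$ be one plus the highest level of an equation on counter $k$ that is open at cut $i$, or 0 if there is none. The slot $(k,l)$ is *inspected* at cut $i$ if $l\ge\mathrm{top}_k(i)$. The layout is *sound* if any two equations in one slot lie on opposite sides of a cut at which that slot is inspected.

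Let $D_{k,l}(i)$ be the total contribution of the first $i$ bits to the linear forms of the equations in slot $(k,l)$.

**Lemma 3.** There is a sound layout with $\kappa=2$ and $Z=2$, and one with $\kappa=1$ and $Z=O(\log\lambda)$. Under a sound layout, $y$ satisfies all equations if and only if $D_{k,l}(i)=0$ whenever $(k,l)$ is inspected at $i$.

*Proof.* For $\kappa=2$, place the round equations on the two counters alternately, at level 0. Place the row equations on the two counters alternately, at level 1. Row equations in one slot involve disjoint rows, and the slot is inspected just after each of them ends. Between rounds $i+1$ and $i+2$ only round equation $i+1$ is open. Hence the slot shared by round equations $i$ and $i+2$ is inspected there.

For $\kappa=1$, associate with each equation the cut, among those at which it is open, that is divisible by the highest power $2^\nu$ of two. Give the equation the level $4(\lfloor\log\ell\rfloor-\nu)+e$, where $e\in[0,3]$ distinguishes equations associated with the same cut. Two equations at one level have different associated cuts with the same $\nu$. Between these lies a cut divisible by $2^{\nu+1}$. Neither equation is open there, and every equation that is open there has a lower level. So the layout is sound.

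If a slot is inspected at $i$, none of its equations is open there, and $D_{k,l}(i)$ is a sum of complete linear forms. It vanishes if the equations hold. Conversely, every slot is inspected at cuts 0 and $\ell$. By soundness, each linear form is therefore the difference of two inspected values of its slot. □

Fix one of these layouts. Each slot holds its current value $D_{k,l}$ and a *mask* $G_{k,l}$, both initially 0. Counter $k$ holds
$$v_k=\sum_{l=0}^{Z-1}\bigl(D_{k,l}\,U^{2l}+G_{k,l}\,U^{2l+1}\bigr),$$
where the base $U$ is specified below.

The counters change in *steps*. Step $r$ reads a symbol $\theta_r\in\{-1,0,1\}$ and adds $\theta_rc_{r,k}$ to $v_k$, for fixed weights $c_{r,k}$.

- The $i$th *data step* reads the bit $y_i$ and advances every $D_{k,l}$ to $D_{k,l}(i)$.
- A *sweep* has one step for each slot and each $e\in[0,\lambda-1]$. That step adds $2^e\theta_r$ to the mask of the slot.

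For $i=1,\dots,\ell$ in turn, we perform a sweep, the $i$th data step, another sweep, and the *inspection*
$$|v_k|\le\tfrac12\bigl(U^{2\,\mathrm{top}_k(i)}-1\bigr)\qquad(k=1,\dots,\kappa).\tag{3}$$

Choose an odd $U=2^{O(\lambda)}$ such that every $D_{k,l}$ and $G_{k,l}$ stays below $U/2$ in absolute value, whatever symbols are read. By uniqueness of balanced base-$U$ expansions, (3) holds exactly when $D_{k,l}=G_{k,l}=0$ in every inspected slot. Put $B=U^{2Z}$, so that $|v_k|<B/2$ throughout.

We encode the sequence of symbols as a timed word over $a,b_1,\dots,b_\kappa$. The word begins with each $b_k$ at time $2kB$. For step $r\ge1$ it contains:

- $2+\theta_r$ copies of $a$, all at time $6rB$;
- each $b_k$ at time $6rB+2kB+v_k$, where $v_k$ is the value after the step.

Call an encoding *correct* if it passes all inspections and its data bits $df\tau$ pass the local checks. By Lemma 3, $d$ is then legal. Define $L_s$ as the set of correct encodings with $f_{\mathrm{addr}_s(d)}=1$, and $L_\infty$ as the set of those with $f_{\mathrm{addr}(d)}=1$.

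**Lemma 4.** The language $L_\infty$ is a $t$-decoy for $(L_s)$. Each $L_s$ is accepted by a DERA with $\kappa+1$ events, size $\lambda^{O(1)}$, and constants at most $7B=2^{O(Z\lambda)}$.

*Proof.* Both languages exclude every word that is not a correct encoding. On a correct encoding, Lemma 1 bounds the probability of disagreement.

The DERA checks the initial events with the guards $x_{b_k}=2kB$. In step $r$ it reads the first $a$ under $x_a=6B$ and further copies under $x_a=0$. Counting the copies gives $\theta_r$. It then reads each $b_k$ under $x_{b_k}=6B+\theta_rc_{r,k}$. These guards force exactly the times of an encoding.

When $b_k$ is read, we have $x_a=2kB+v_k$. So inspection (3) is an additional interval guard on $x_a$. The states record the step number, perform the local checks, run the automaton of Lemma 1, and test the selected bit of $f$. □

We next show that suitable masks make clock comparisons uninformative for a hypothesis. An *instant* is a named position in the schedule: the time of the copies of $a$ in a step, or the time of some $b_k$. Time 0 counts as an $a$-instant. There are $I=\lambda^{O(1)}$ instants. Set $\lambda=Ct$, where the absolute constant $C$ is large enough that
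$$2^\lambda\ge2^{t+2}\,I^{\,t/\log t}.\tag{4}$$
Such a $C$ exists because the logarithm of the right-hand side is $O(t\log C)$.

**Lemma 5.** Every DTA $H$ of size at most $2^t$ with at most $t/\log t$ clocks disagrees with $L_\infty$ on a timed word of $t^{O(1)}$ bits.

*Proof.* Choose the symbols of the sweeps at random, independently of $y$, as follows. The sweep before data step $i$ changes every mask to a fresh uniform $\lambda$-bit number. The sweep after it changes the masks of the slots inspected at $i$ to 0, and the other masks to fresh uniform numbers. Each step of a sweep replaces one binary digit of one mask.

With these symbols, every $y$ that satisfies the equations passes all inspections. For the moment consider only such $y$.

Let *phase $i$* consist of data step $i$ and the subsequent steps before the next data step. Phase 0 is everything before the first data step. Every clock value of $H$ is the time between two instants. Write this time as $\Gamma+\Lambda$, where $\Lambda$ is the contribution of the digits $D_{k,l}$ at the two instants. The remainder $\Gamma$ depends on the masks but not on $y$.

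Call a pair of instants *close* if both are $a$-instants, or if both are $b_k$-instants for the same $k$ in equal or adjacent phases. For a close pair whose later instant is in phase $i$, the value $\Lambda$ is 0 or a fixed multiple of $y_i$.

Consider any other pair. Let $T$ be the largest value of $\mathrm{top}_k(i)$ such that the pair contains a $b_k$-instant in phase $i$. At each $b$-instant of the pair, the digits $D_{k,l}$ of its counter vanish for $l\ge T$. Thus $\Lambda=0$ if $T=0$, and $|\Lambda|<U^{2T-1}$ otherwise.

Suppose $T>0$, and take an instant attaining $T$. Then $\Gamma$ contains the term $\pm G\,U^{2T-1}$, where $G$ is the mask of slot $(k,T-1)$ at that instant. This slot is not inspected at cut $i$, so $G$ is a uniform $\lambda$-bit number, even in the middle of a sweep. Moreover, $G$ is independent of the other terms of $\Gamma$. Indeed, different slots use independent random numbers, and so do phases at distance at least two. For every constant $c$ we obtain
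$$\Pr\bigl[\,|\Gamma-c|<U^{2T-1}\bigr]\le2^{1-\lambda}.$$

There are at most $I^2$ pairs, and $H$ has at most $2^t$ constants. By (4), we can fix the masks so that none of these events occurs. Then, for every pair that is not close, $\Gamma+\Lambda$ and $\Gamma$ compare in the same way with every constant of $H$.

Define a layered automaton on all strings $y$ of length $\ell$. After $i$ bits it stores a state of $H$ and the instant of the last reset of each clock, or the fact that the run is blocked. Its initial state is obtained by running phase 0. On reading $y_i$ it simulates phase $i$, using $\Gamma+\Lambda$ as the clock value for close pairs and $\Gamma$ for the others. These values require no bit of $y$ other than $y_i$. The width is at most
$$2^tI^{\,t/\log t}+1\le S.$$
If $y$ satisfies the equations, the simulation takes exactly the edges that $H$ takes on the encoding of $y$.

Apply Lemma 2 to the part of this automaton that reads $d$, and let $q$ be the resulting state. Since $2^p>S$, two different tables $f,f'$ lead from $q$ to the same state. Choose $j$ with $f_j\ne f'_j$. Then choose a legal $d$ with address $j$ that reaches $q$, and let $\tau$ be its trailer.

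The encodings of $df\tau$ and $df'\tau$ are both correct, and $H$ gives them the same answer. Exactly one belongs to $L_\infty$. Each has $t^{O(1)}$ events, at integer times of $t^{O(1)}$ bits. □

### 3.3. Targets with Constants 0 and 1

In this subsection $\lambda=t+1$. We use Håstad's theorem [17] in the following form. There is a constant $\eta\in(0,1]$ such that, for all $\rho\ge2$, every depth-three circuit of unbounded fan-in AND and OR gates over literals that computes the parity of $\rho$ bits, or its negation, has at least $2^{\eta\sqrt\rho}$ gates.

**Lemma 6.** There is a family of DERAs of size $t^{O(1)}$, with all constants in $\{0,1\}$, that has a $t$-decoy with the following property. Every DTA of size at most $2^t$ disagrees with the decoy on a timed word of $t^{O(1)}$ bits.

*Proof.* The linear form of each equation has absolute value $2^{O(\lambda)}$ on all bit strings. Hence it vanishes if and only if it vanishes modulo each of the first $O(\lambda)$ primes. A finite control of size $t^{O(1)}$ can therefore check all equations by rereading $d\tau$ once per equation and prime. Let $M=t^{O(1)}$ be the total number of bits reread, and put $\rho=\lceil(tM+2)/\eta\rceil^2$.

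The events are $a$, $b$, $\#$, and an event $e_i$ for each position $i$ of $d\tau$. An *encoding* now has two parts.

1. At times strictly between 0 and 1, it spells $d$, then $p\rho$ tables, and then $\tau$. A zero is written as $a$. A one is written as $b$ in a table and as $e_i$ at position $i$ of $d\tau$.
2. At time 1, it has $M$ copies of $\#$.

Let $L_s$ contain the encodings in which $d$ is legal, $\tau$ is its trailer, and an odd number of tables have a one at position $\mathrm{addr}_s(d)$. Define $L_\infty$ in the same way with $\mathrm{addr}(d)$. By Lemma 1, it is a $t$-decoy.

A DERA for $L_s$ reads the first part under the guard $0<x_\#<1$. Meanwhile it performs the local checks and computes $\mathrm{addr}_s(d)$ and the parity. It reads the first $\#$ under $x_\#=1$ and the others under $x_\#=0$. At time 1, the $i$th bit of $d\tau$ is one if $x_{e_i}<1$ and zero if $x_{e_i}=1$. Each $\#$ thus lets the DERA reread one bit, so it can check the equations. Its size is $t^{O(1)}$.

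Let $H$ be a DTA of size at most $2^t$. Use distinct, equally spaced times in the first part. At each event of that part, every clock of $H$ is strictly between 0 and 1. As its constants are integers, $H$ acts there as a finite automaton with at most $2^t+1\le S$ states, including one for blocked runs.

Let $q$ be the state given by Lemma 2. Starting from $q$, choose for each of the $p\rho$ table positions two different tables that lead to the same next state. There is a position $j$ at which at least $\rho$ of these pairs differ. Keep the choice free in $\rho$ such pairs, and fix it in the others. Take a legal $d$ with address $j$ that reaches $q$, together with its trailer. This gives words $w_\xi$ for $\xi\in\{0,1\}^\rho$, and membership of $w_\xi$ in $L_\infty$ is the parity of $\xi$ or its negation.

All these words lead $H$ to the same state at the end of the first part. If they are blocked, $H$ errs on one of them. Otherwise, the edges taken within a free table depend only on the corresponding bit of $\xi$. The condition $Q_x(\xi)$ that clock $x$ is reset during the first part is therefore a constant or a disjunction of literals. At time 1, clock $x$ lies strictly between 0 and 1 if $Q_x$ holds, and equals 1 if it does not.

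Fix a path of $M$ edges labeled $\#$ from the common state to an accepting state. Each atom on this path is equivalent to a constant, to some $Q_x$, or to some $\neg Q_x$. The path is thus enabled under a conjunction of literals and disjunctions $Q_x$. There are at most $2^{tM}$ such paths. Acceptance of $w_\xi$ by $H$ is consequently computed by a depth-three circuit with at most
$$1+2^{tM}+2^t<2^{\eta\sqrt\rho}$$
gates. By Håstad's theorem, $H$ disagrees with $L_\infty$ on some $w_\xi$. □

### 3.4. Query Complexity

**Lemma 7.** Suppose that $(L_s)$ has a $t$-decoy $L_\infty$, and that every $H\in\mathcal H$ disagrees with $L_\infty$ on a word $w_H$ of at most $m$ bits. Then $(L_s)$ is $(2^t,m)$-hard for $\mathcal H$.

*Proof.* The teacher answers an EQ on $H\in\mathcal H$ with $w_H$ whenever that word is a counterexample for the actual target. In all other cases it gives any correct answer.

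Fix the random choices of the learner. Simulate it by answering MQs according to $L_\infty$ and EQs with $w_H$, until it has asked $2^t$ queries or leaves $\mathcal H$. This simulation involves at most $2^t$ words, and they do not depend on $s$. For at least half of the indices $s$, the language $L_s$ agrees with $L_\infty$ on all of them. For these targets the real interaction coincides with the simulation. Averaging over the random choices gives one $s$ for which this happens with probability at least $1/2$. □

Lemmas 3, 4, 5 and 7 give the first main result.

**Theorem 1.** For every $t\ge16$, each of the following classes contains a family that is $(2^t,t^{O(1)})$-hard for DTAs of size at most $2^t$ with at most $t/\log t$ clocks:

1. DERAs with three events, size $t^{O(1)}$, and constants at most $2^{O(t)}$;
2. DERAs with two events, size $t^{O(1)}$, and constants at most $2^{O(t\log t)}$.

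Lemmas 6 and 7 give the second.

**Theorem 2.** For every $t\ge16$, there is a family of DERAs of size $t^{O(1)}$, with all constants in $\{0,1\}$, that is $(2^t,t^{O(1)})$-hard for all DTAs of size at most $2^t$.

In fewer than $2^t$ steps a learner can neither ask $2^t$ queries nor write a hypothesis of size $2^t$. Solving for $t$ yields the following.

**Corollary 1.** Let hypotheses be DERAs, or DTAs with any fixed number of clocks. No MAT learner learns three-event DERAs in time $\mathrm{poly}(K,m)\cdot\sigma^{o(1)}$, and none learns two-event DERAs in time $\mathrm{poly}(K,m)\cdot\sigma^{o(1/\log\log\sigma)}$. Even with arbitrary DTA hypotheses, none learns all DERAs with $\sigma=1$ in time $2^{(K+m)^{o(1)}}$.

The teacher's freedom to choose counterexamples is essential. This follows from a folklore variant of the halving algorithm [18], which we include for comparison with [9] and [10].

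**Proposition 1.** Suppose that the teacher returns the least counterexample in a fixed well-ordering of timed words. Given $K$ and $\sigma$, a computationally unbounded learner identifies any DERA of size at most $K$ with constants at most $\sigma$ using $O(K\log(K\sigma))$ EQs, all on DERAs within the same bounds.

*Proof.* Initially there are $2^{O(K\log(K\sigma))}$ candidate languages. To select a hypothesis, start with the remaining candidates. Repeatedly find the least word on which they disagree and keep those giving the majority answer, until one is left. Submit it.

If it is wrong, the target was discarded at some stage, and the word of that stage is the least counterexample. This word identifies the stage. The languages discarded at that stage form at most half of the candidates, and only they remain possible. □

## 4. Discussion

The logarithmic dependence on $\sigma$ obtained by Chubachi et al. [10] is confined to one event. For every fixed number of events from three on, the polynomial dependence of the region approach [4] can be improved only in its exponent. The number of events is a separate obstacle, which remains when the constants are small. The gap between the two teachers also changes with the second event. Giving up least counterexamples costs only logarithmic terms for one event, whereas for two it forces superpolynomially many queries or superpolynomially large hypotheses.

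We do not know whether the factor $\log\log\sigma$ for two events is necessary. It comes only from the layout in Lemma 3. Our bounds concern deterministic hypotheses whose guards compare single clocks with integers, and Theorem 1 also limits their number of clocks. Some restriction is unavoidable in a lower bound on queries, because the halving algorithm needs few EQs when its hypotheses are unrestricted. Our decoys are accepted by small nondeterministic automata that guess the address, so it remains open whether nondeterministic hypotheses allow polynomially many queries.

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, pp. 87–106, 1987.

[2] R. Alur, L. Fix, and T. A. Henzinger, "Event-clock automata: A determinizable class of timed automata," *Theoretical Computer Science*, vol. 211, pp. 253–273, 1999.

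[3] R. Alur and D. L. Dill, "A theory of timed automata," *Theoretical Computer Science*, vol. 126, no. 2, pp. 183–235, 1994.

[4] O. Grinchtein, B. Jonsson, and M. Leucker, "Learning of event-recording automata," *Theoretical Computer Science*, vol. 411, no. 47, pp. 4029–4054, 2010.

[5] A. Majumdar, S. Mukherjee, and J.-F. Raskin, "Greybox learning of languages recognizable by event-recording automata," in *ATVA*, 2024. arXiv:2408.12551.

[6] M. Waga, "Active learning of deterministic timed automata with Myhill-Nerode style characterization," in *CAV*, 2023. arXiv:2305.17742.

[7] Y. Teng, M. Zhang, and J. An, "Learning deterministic multi-clock timed automata," arXiv:2404.07823, 2024.

[8] S. Lin, É. André, Y. Liu, J. Sun, and J. S. Dong, "Learning assumptions for compositional verification of timed systems," *IEEE Transactions on Software Engineering*, vol. 40, no. 2, pp. 137–153, 2014.

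[9] I. Mens and O. Maler, "Learning regular languages over large ordered alphabets," *Logical Methods in Computer Science*, vol. 11, no. 3, 2015.

[10] K. Chubachi, Diptarama, R. Yoshinaka, and A. Shinohara, "Query learning of regular languages over large ordered alphabets," in *Workshop on Learning and Automata*, 2017.

[11] S. Verwer, M. de Weerdt, and C. Witteveen, "The efficiency of identifying timed automata and the power of clocks," *Information and Computation*, vol. 209, no. 3, pp. 606–625, 2011.

[12] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins, "How many queries are needed to learn?" *Journal of the ACM*, vol. 43, no. 5, pp. 840–862, 1996.

[13] T. Hegedüs, "Generalized teaching dimensions and the query complexity of learning," in *COLT*, 1995.

[14] R. Freivalds, "Probabilistic machines can use less running time," in *IFIP Congress*, 1977.

[15] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *CRYPTO*, 2003.

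[16] J. Fearnley and M. Jurdziński, "Reachability in two-clock timed automata is PSPACE-complete," *Information and Computation*, vol. 243, pp. 26–36, 2015.

[17] J. Håstad, "Almost optimal lower bounds for small depth circuits," in *STOC*, 1986.

[18] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.
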